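# A Sharp Threshold for the Soundness of Rate-Distortion Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate-distortion explanation is a set of at most $k$ feature values that fixes a classifier decision up to an error probability $\gamma$. We ask how many inputs contain a valid explanation for a decision that they do not receive. For independent features and $\gamma\le e^{-2k}$, the worst-case fraction is $\gamma\ln^k(1/\gamma)/k!$ up to a factor of 30, with no dependence on the dimension. There is a sharp threshold at $\gamma=e^{-k}$, which moves to $2^{-k}$ for uniform bits. On one side almost no input contains a wrong explanation, and on the other side almost every input can. The guarantee fails for the continuous relaxation of the explanation problem. Our method also determines the constant left open in the decision list compression theorem of Lovett, Wu and Zhang: at small constant error, lists of width $k$ can be compressed to $4^{k+o(k)}$ rules, and the base 4 is optimal.

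## 1 Introduction

An exact sufficient reason for a classifier decision can be reused, since every input that contains it receives the same decision. Such reasons are often long, so it is common to tolerate a small error probability. This leads to anchors [3] and to the rate-distortion explanations and $\delta$-relevant sets of Macdonald, Wäldchen, Hauch and Kutyniok [1, 2]. Their quality is usually measured for one explanation at a time, or on average [4, 5]. However, an input with $d$ features contains about $\binom dk$ candidate explanations of size $k$, and the errors of the valid ones can accumulate. Wäldchen et al. [6] call a classifier *sound* if an adversary can rarely select features that support the wrong class, and they derive bounds on the precision of features from soundness. We study the opposite implication: how precise must explanations be in order to be sound?

The closest results come from other areas. For uniform bits, the compression theorem of Lovett, Wu and Zhang [8] and a union bound show that the accumulated error is at most $\gamma\,(2+\frac1k\log\frac1\gamma)^{O(k)}$. This does not locate a threshold, and it does not cover continuous features. Meshulam's bound on irredundant subcubes [9, 10] covers the case in which each explanation errs on a single point. Solyanik estimates in harmonic analysis [11] treat the analogous question for rectangles, with bounds that depend on the dimension.

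In this paper we give dimension-free bounds for all product distributions. Section 2 defines the joint error of all explanations. In Section 3 we bound it from both sides and derive the threshold. Section 4 treats continuous signals, real-valued scores and relaxed masks. In Section 5 we sharpen the compression theorem of [8] and use it to turn local explanations into a global one.

**Notation.** The reference distribution $\mathcal V=\mathcal V_1\otimes\dots\otimes\mathcal V_d$ is a product of probability distributions on $\mathbb R$, and all classifiers are Borel measurable. We write $\mathbf x_S$ for the components of $\mathbf x$ in $S\subseteq[d]=\{1,\dots,d\}$. The set $C(\mathbf x,S)=\{\mathbf y:\mathbf y_S=\mathbf x_S\}$ is a *cube* with *fixed set* $S$ and *width* $|S|$. A *$t$-random* subset contains each element independently with probability $t$. The numbers $k$ and $\ell$ are positive integers.

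## 2 Soundness viewpoint

Following [1], the obfuscation of $\mathbf x$ with respect to $S$ is $\mathbf y=(\mathbf x_S,\mathbf n_{S^c})$ with $\mathbf n\sim\mathcal V$. The distortion of $S$ is
$$D(S,\Phi,\mathbf x)=\mathbb E\big[\tfrac12(\Phi(\mathbf x)-\Phi(\mathbf y))^2\big].$$
For now let $\Phi$ take the values 1 (*accept*) and 0 (*reject*), and put
$$\operatorname{err}_S(\mathbf x)=\mathbb P\big(\Phi(\mathbf x_S,\mathbf n_{S^c})=0\big).$$
For an accepted input this equals $2D(S,\Phi,\mathbf x)$. Thus $S$ is $\delta$-relevant for it exactly when $\operatorname{err}_S(\mathbf x)\le\gamma$, where $\gamma=1-\delta$. For $\gamma\in(0,1)$ let
$$B=\Phi^{-1}(0),\qquad F=\{\mathbf x:\operatorname{err}_S(\mathbf x)\le\gamma\text{ for some }S\text{ with }|S|\le k\}.$$
An input lies in $F$ if and only if it agrees with some accepted input on a $\delta$-relevant set of that input of size at most $k$. So $B\cap F$ consists of the inputs that are rejected although they contain a valid explanation for acceptance. Explanations for rejection are handled by passing to $1-\Phi$.

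The set $B\cap F$ can be much larger than $\gamma$ suggests. Let $\Phi$ accept ten uniform bits if more than five are ones. Any five ones explain acceptance with $\delta=31/32$. Yet $252/1024$ of all inputs, nearly a quarter, contain five ones and are rejected.

A union bound over $S$ gives $\mathcal V(B\cap F)\le\gamma\sum_{i\le k}\binom di$. We will see that the dependence on $d$ can be removed entirely.

## 3 Extremal analysis

### 3.1 Problem formulation

For $p\in(0,\frac12]$ we call $\mathcal V$ *$p$-bounded* if each feature takes finitely many values, each with probability at least $p$. In that case we regard the support of $\mathcal V$ as the signal domain. Uniform bits correspond to $p=\frac12$.

**Definition.** The *joint error* $J_p(k,\gamma)$ is the supremum of $\mathcal V(B\cap F)/\mathcal V(F)$ over all dimensions, all $p$-bounded $\mathcal V$, and all $\Phi$ with $\mathcal V(F)>0$. We write $J_0(k,\gamma)$ for the supremum over all product distributions.

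The joint error is an upper bound for $\mathcal V(B\cap F)$. All our lower bounds hold for the smaller quantity $\mathcal V(B\cap F)$ as well.

**Theorem 1.** *Let $p\in(0,\frac12]$, $\gamma=(1-p)^\ell$ and $N\sim\operatorname{Bin}(k+\ell,p)$. Then*
$$\mathbb P(N=k)\le J_p(k,\gamma)\le15\,\mathbb P(N\le k).$$
*The upper bound also holds for all smaller $\gamma$.*

For arbitrary features the binomial distribution is replaced by its Poisson limit.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $N\sim\operatorname{Poi}(\ln(1/\gamma))$. Then*
$$\mathbb P(N=k)\le J_0(k,\gamma)\le15\,\mathbb P(N\le k).$$
*In particular, for $\gamma\le e^{-2k}$,*
$$\frac{\gamma\ln^k(1/\gamma)}{k!}\le J_0(k,\gamma)\le30\,\frac{\gamma\ln^k(1/\gamma)}{k!}.$$

The upper bounds stop being useful when the mean of $N$ falls to $k$. This is also where soundness is lost. Put $\kappa_p=(1-p)^{-(1-p)/p}$ and $\kappa_0=e$, so that $\kappa_{1/2}=2$.

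**Theorem 3.** *For $p\in\{0,\frac12,\frac13,\dots\}$ and $c>1$,*
$$\lim_{k\to\infty}J_p(k,c^{-k})=\begin{cases}0&\text{if }c>\kappa_p,\\1&\text{if }c<\kappa_p.\end{cases}$$

In rate-distortion terms, the critical rate at distortion $\epsilon\to0$ is asymptotically $\ln(1/\epsilon)$ in general and $\log_2(1/\epsilon)$ for uniform bits. We prove Theorem 1 in the next two subsections. There we also deduce Theorem 3 from Theorems 1 and 2 and an explicit construction. Theorem 2 is proved in Section 4.1.

### 3.2 Upper bound

The argument has three steps. First, we show that a small set grows quickly when random coordinates are freed. Second, we use this growth to bound errors that belong to only one explanation. Third, we reduce the general case to this one. Throughout, $\mathcal V$ is $p$-bounded.

For a set $A$ of inputs and $T\subseteq[d]$, let $A^T=\bigcup_{\mathbf x\in A}C(\mathbf x,T)$. The limit $p\to0$ of the following lemma is a consequence of Shearer's inequality [12]. For uniform bits, projection estimates of this kind go back to Bollobás and Radcliffe [13].

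**Lemma 4.** *Let $t\in[0,1]$ and define $a\in[0,1]$ by $(1-p)^a=1-tp$. Let $A\neq\emptyset$ be contained in a cube $C$ with fixed set $S$. If $T$ is the union of $S$ and a $t$-random subset of $S^c$, then*
$$\mathbb E\,\mathcal V(A^T)\ge\mathcal V(A)^a\,\mathcal V(C)^{1-a}.$$

*Proof.* By passing to the coordinates in $S^c$ we may assume $S=\emptyset$. The cases $t=0$ and $t=1$ are immediate. So let $0<a<1$, in which case the inequality also holds for $A=\emptyset$.

The function $h(s)=1-(1-s)^a$ has a power series with non-negative coefficients, and $h(0)=0$, $h(1)=1$. Hence $h(s)=\mathbb E\,s^Z$ for a random integer $Z\ge1$. It follows that $h$ is superadditive on $[0,1]$ and that $h(w)/w$ is non-decreasing. Since $h(p)=tp$, we get $h(w)\ge tw$ for $w\ge p$. Moreover, $w^Z$ and $s^Z$ are both non-increasing in $Z$, so Chebyshev's association inequality gives $h(ws)\ge h(w)h(s)$.

Let $w_v\ge p$ be the probabilities of the values $v$ of the last feature. For $s_v\in[0,1]$ we obtain
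$$h\Big(\sum_vw_vs_v\Big)\ge\sum_vh(w_v)h(s_v)\ge t\sum_vw_vh(s_v).$$
Given $0\le u_v\le u_*$ with $u_*>0$, the substitution $s_v=1-u_v/u_*$ turns this into
$$\Big(\sum_vw_vu_v\Big)^a\le t\sum_vw_vu_v^a+(1-t)u_*^a.\tag{1}$$

We now use induction on $d$, the case $d=0$ being trivial. Let $A_v=\{\mathbf x':(\mathbf x',v)\in A\}$ and $A_*=\bigcup_vA_v$, and let $u_v$ and $u_*$ be their measures. Put $T'=T\setminus\{d\}$. If $d\in T$, the slice of $A^T$ at $v$ is $A_v^{T'}$. Otherwise every slice is $A_*^{T'}$. By induction, $\mathbb E\,\mathcal V(A^T)$ is at least the right-hand side of (1). The left-hand side is $\mathcal V(A)^a$. ∎

For uniform bits, $d=k+\ell$ and single points $B_i$, the next lemma is Meshulam's bound [9]. Ellis [10] derives that bound from Bollobás's set-pair inequality. We adapt the standard random-order proof of the latter.

**Lemma 5.** *Let $C_1,C_2,\dots$ be finitely many cubes of width at most $k$, with union $U$. Let $B_i\subseteq C_i$ satisfy $B_i\cap C_j=\emptyset$ for $j\ne i$ and $\mathcal V(B_i)\le(1-p)^\ell\,\mathcal V(C_i)$. Then, with $N\sim\operatorname{Bin}(k+\ell,p)$,*
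$$\sum_i\mathcal V(B_i)\le\frac{\mathbb P(N=k)}{\mathbb P(N\ge k)}\,\mathcal V(U).$$

*Proof.* We may ignore indices with $B_i=\emptyset$. Let $\theta_1,\dots,\theta_d$ be independent and uniform on $[0,1]$. Let $S_i$ be the fixed set of $C_i$ and put
$$\sigma_i=\max_{j\in S_i}\theta_j,\qquad T_i=\{j:\theta_j\le\sigma_i\},$$
where the maximum over the empty set is 0. Since $T_i\supseteq S_i$, we have $B_i^{T_i}\subseteq C_i$.

The sets $B_i^{T_i}$ are pairwise disjoint. Indeed, suppose $\mathbf z\in B_i^{T_i}\cap B_j^{T_j}$ with $i\neq j$ and $\sigma_i\le\sigma_j$. Some $\mathbf x\in B_j$ agrees with $\mathbf z$ on $T_j\supseteq S_i$. As $\mathbf z\in C_i$, this gives $\mathbf x\in C_i$, a contradiction. Therefore
$$\sum_i\mathbb E\,\mathcal V(B_i^{T_i})\le\mathcal V(U).\tag2$$

Given $\sigma_i=t$, the set $T_i\setminus S_i$ is a $t$-random subset of $S_i^c$. Lemma 4 yields
$$\mathbb E\big[\mathcal V(B_i^{T_i})\mid\sigma_i=t\big]\ge\mathcal V(B_i)(1-p)^{\ell(a-1)}=\mathcal V(B_i)\Big(\frac{1-tp}{1-p}\Big)^\ell.$$
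The right-hand side decreases in $t$, and $\sigma_i$ is stochastically at most the maximum of $k$ uniform variables. Hence
$$\mathbb E\,\mathcal V(B_i^{T_i})\ge\mathcal V(B_i)\int_0^1kt^{k-1}\Big(\frac{1-tp}{1-p}\Big)^\ell dt=\mathcal V(B_i)\,\frac{\mathbb P(N\ge k)}{\mathbb P(N=k)}.$$
The equality is the identity $\mathbb P(N\ge k)=k\binom{k+\ell}k\int_0^pu^{k-1}(1-u)^\ell du$ with $u=tp$. Inserting this into (2) proves the lemma. ∎

In general one error belongs to many explanations. We reduce the overlap by a greedy selection, in the spirit of Córdoba and Fefferman [14], followed by random thinning.

*Proof of the upper bound in Theorem 1.* Let $\mathcal F$ be the family of cubes of width at most $k$ and error at most $\gamma$, so that $F$ is their union. Put
$$Q=\mathbb P(N\le k),\qquad\pi_m=\binom{k+m}kp^k(1-p)^m.$$
Call a set $A$ *$m$-sparse* if $\mathcal V(A\cap C)\le(1-p)^m\mathcal V(C)$ for all $C\in\mathcal F$. For $\gamma\le(1-p)^\ell$, the set $B$ is $\ell$-sparse. Let $r\ge1$ be the largest integer with $(1-p)^r\ge\frac12$. Since $2r\ge r+1$, we have $(1-p)^r<2^{-1/2}$.

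**One round:** Let $A$ be $m$-sparse with $m\ge\ell$, and write $\beta=(1-p)^m$. Choose cubes $C_1,C_2,\dots\in\mathcal F$, for as long as possible, such that
$$\mathcal V\Big((A\cap C_i)\setminus\bigcup_{j<i}C_j\Big)\ge\frac\beta2\,\mathcal V(C_i).$$
No cube is chosen twice, so the process stops. Let $U$ be the union of the chosen cubes. Then $A\setminus U$ has density less than $\beta/2$ in each cube of $\mathcal F$, so it is $(m+r)$-sparse.

Let $\nu(\mathbf x)$ be the number of chosen cubes containing $\mathbf x$. We have
$$\sum_i\mathcal V(A\cap C_i)\le\beta\sum_i\mathcal V(C_i)\le2\,\mathcal V(A\cap U),$$
so the average of $\nu$ over $A\cap U$ is at most 2. Keep each chosen cube independently with probability $\frac12$. A point of $A\cap U$ lies in exactly one kept cube with probability $\nu2^{-\nu}\ge2^{-\nu}$. By Jensen's inequality, the average of this probability over $A\cap U$ is at least $\frac14$.

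Fix an outcome in which these points have measure at least $\frac14\mathcal V(A\cap U)$. Apply Lemma 5 to the kept cubes, with $m$ in place of $\ell$, and with $B_i$ the part of $A$ that lies in $C_i$ and in no other kept cube. Since $\mathbb P(\operatorname{Bin}(k+m,p)\ge k)\ge1-Q$, we obtain
$$\mathcal V(A\cap U)\le\frac{4\pi_m}{1-Q}\,\mathcal V(F).\tag3$$
This also holds if no cube was chosen.

**Summation:** Start with $A=B$ and $m=\ell$, and repeatedly replace $(A,m)$ by $(A\setminus U,m+r)$. The domain is finite, so eventually $A$ does not meet $F$. By (3),
$$\frac{\mathcal V(B\cap F)}{\mathcal V(F)}\le\frac4{1-Q}\sum_{j\ge0}\pi_{\ell+jr}.$$
In a sequence of Bernoulli trials with success probability $p$, success number $k+1$ occurs at trial $k+m+1$ with probability $p\pi_m$. Hence $\sum_{m\ge\ell}p\pi_m=Q$. Also $\pi_{m+1}\ge(1-p)\pi_m$, which gives
$$\sum_{i=0}^{r-1}p\pi_{m+i}\ge\big(1-(1-p)^r\big)\pi_m\ge(1-2^{-1/2})\,\pi_m.$$
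Combining these estimates,
$$\frac{\mathcal V(B\cap F)}{\mathcal V(F)}\le\frac4{1-2^{-1/2}}\cdot\frac Q{1-Q}\le\frac{14\,Q}{1-Q}.$$
For $Q\le\frac1{15}$ this is at most $15Q$. For larger $Q$ there is nothing to prove. ∎

### 3.3 Lower bound

*Proof of the lower bound in Theorem 1.* Take $k+\ell$ bits, each equal to 1 with probability $p$, and accept if more than $k$ of them are ones. An input with exactly $k$ ones is rejected. If $S$ is its set of ones, the obfuscation is rejected only when all $\ell$ other bits are zero. This has probability $\gamma$. Thus $\mathcal V(B\cap F)\ge\mathbb P(N=k)$. ∎

To make almost every input lie in $B\cap F$, we widen this single layer to a band. Inside the band the classifier can be arbitrary.

**Lemma 6.** *Let $q\ge2$ and $1\le b\le k/2$ be integers, and suppose that the first $m=q(k-b)$ features are uniform on $\{0,\dots,q-1\}$. Put*
$$\gamma=(2k)^{2b}\,\kappa_{1/q}^{-k}.$$
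*For every binary classifier $\Phi$ there are a binary classifier $\Phi'$ and a set $G$ with $\mathcal V(G)\ge1-k/b^2$ such that:*

1. *$\Phi'=\Phi$ on $G$.*
2. *Every $\mathbf x$ that lies in $G$ or is accepted by $\Phi'$ has a set $S\subseteq[m]$ with $|S|\le k$ and $\operatorname{err}_S(\mathbf x)\le\gamma$ with respect to $\Phi'$.*

*Proof.* Let $N(\mathbf x)$ count the ones among the first $m$ features. Its mean is $k-b$ and its variance is at most $k$. By Chebyshev's inequality, $G=\{k-2b<N<k\}$ has the stated measure. Set $\Phi'=1$ where $N\ge k$, $\Phi'=0$ where $N\le k-2b$, and $\Phi'=\Phi$ on $G$.

If $N(\mathbf x)\ge k$, any $k$ of these ones have error zero. If $\mathbf x\in G$, let $S$ be its set of ones in $[m]$. At least $m-k=(q-1)k-qb\geq 0$ features in $[m]$ are resampled, and rejection requires fewer than $2b$ ones among them. Using $(m-k)/(q-1)\le k$ and $(1-1/q)^{-q}\le4$, we get
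$$\operatorname{err}_S(\mathbf x)\le\Big(1-\frac1q\Big)^{m-k}\sum_{i<2b}\binom{m-k}i(q-1)^{-i}\le4^b\,\kappa_{1/q}^{-k}\,k^{2b}=\gamma.\qquad∎$$

*Proof of Theorem 3.* Let $c>\kappa_p$. For $p>0$ apply Theorem 1 with $\ell=\lfloor k\ln c/\ln\frac1{1-p}\rfloor$, and for $p=0$ apply Theorem 2. In both cases $\mathbb E N/k$ converges to a number greater than 1, and the variance of $N$ is $O(k)$. Hence $\mathbb P(N\le k)\to0$.

Let $c<\kappa_p$. Take $q=1/p$ if $p>0$. If $p=0$, take $q$ so large that $\kappa_{1/q}>c$. Apply Lemma 6 with $d=m$, $\Phi=0$ and $b=\lceil k^{2/3}\rceil$. For large $k$ its error bound is below $c^{-k}$. Then $G\subseteq B\cap F$ for the classifier $\Phi'$, and $\mathcal V(G)\to1$. ∎

For bits, the classifier in this proof is a single threshold neuron. Restricting to simple network architectures therefore does not move the threshold.

## 4 Continuous signals and problem relaxation

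### 4.1 Continuous reference distributions

*Proof of Theorem 2.* Put $p_\ell=1-\gamma^{1/\ell}$. As $\ell\to\infty$ we have $p_\ell\to0$, and $\operatorname{Bin}(k+\ell,p_\ell)$ converges to $\operatorname{Poi}(\ln(1/\gamma))$. Since $J_0\ge J_{p_\ell}$, Theorem 1 gives the lower bound. Every finitely supported $\mathcal V$ is $p_\ell$-bounded for large $\ell$. For such $\mathcal V$, Theorem 1 also gives
$$\mathcal V(B\cap F)\le15\,\mathbb P\big(\operatorname{Poi}(\ln(1/\gamma))\le k\big)\,\mathcal V(F).\tag4$$

For general $\mathcal V$, choose finite unions of boxes $B^{(i)}$ with $\mathcal V(B\triangle B^{(i)})\to0$. The classifier that rejects $B^{(i)}$ depends on each feature only through a finite partition of $\mathbb R$. After discarding parts of probability zero, the finite case shows that it satisfies (4).

By Fubini's theorem, the error functions of these classifiers converge to $\operatorname{err}_S$ in $L^1(\mathcal V)$. Along a subsequence they converge almost everywhere for every $S$. So (4) passes to the limit at each level $\gamma'\in(\gamma,1)$ that $\min_{|S|\le k}\operatorname{err}_S$ takes with probability zero. Only countably many levels are excluded, and letting $\gamma'$ decrease to $\gamma$ proves (4).

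Finally, if $\ln(1/\gamma)\ge2k$, then $\mathbb P(N=j-1)\le\frac12\mathbb P(N=j)$ for $j\le k$. Hence $\mathbb P(N\le k)\le2\,\mathbb P(N=k)$. ∎

Independence cannot be dropped. Let the reference distribution be uniform on the diagonal of $[0,1]^2$, and let $\Phi$ reject exactly the diagonal. Then every input drawn from it is rejected, while fixing its first feature gives error zero.

### 4.2 Real-valued scores

We now return to the squared distortion of a classifier score.

**Corollary 7.** *Let $\Phi$ take values in $[0,1]$, let $\tau\in(0,1]$, and let $0<\epsilon<\tau^2/8$. Outside a set of measure at most*
$$15\,\Big\lceil\frac2\tau\Big\rceil\;\mathbb P\Big(\operatorname{Poi}\Big(\ln\frac{\tau^2}{8\epsilon}\Big)\le k\Big),$$
*every input $\mathbf z$ has the following property. For all $\mathbf x$ and $S$ with $|S|\le k$, $\mathbf x_S=\mathbf z_S$ and $D(S,\Phi,\mathbf x)\le\epsilon$, we have $|\Phi(\mathbf z)-\Phi(\mathbf x)|<\tau$.*

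*Proof.* Divide $[0,1]$ into $\lceil2/\tau\rceil$ intervals of length at most $\tau/2$. Suppose the property fails for $\mathbf z$, $\mathbf x$ and $S$, and let $I$ be the interval containing $\Phi(\mathbf z)$. Every point of $I$ is at distance at least $\tau/2$ from $\Phi(\mathbf x)$. By Markov's inequality,
$$\mathbb P\big(\Phi(\mathbf z_S,\mathbf n_{S^c})\in I\big)\le8\epsilon/\tau^2.$$
So $\mathbf z\in B\cap F$ for the binary classifier with $B=\Phi^{-1}(I)$ and $\gamma=8\epsilon/\tau^2$. Apply Theorem 2 and sum over $I$. ∎

### 4.3 Continuous masks

The algorithm in [1] replaces $S$ by a mask $\mathbf s\in[0,1]^d$ and $|S|$ by $\|\mathbf s\|_1$. The obfuscation becomes $y_j=s_jx_j+(1-s_j)n_j$, and the experiments there use Gaussian noise. This relaxation admits no dimension-free soundness bound, even at rate one.

**Proposition 8.** *For all $\gamma,\eta\in(0,1)$ there are a dimension $d$ and a binary classifier on $\mathbb R^d$ such that the following holds for the standard Gaussian $\mathcal V$. With probability at least $1-\eta$, an input is rejected but has a mask with a single non-zero entry whose obfuscation is accepted with probability at least $1-\gamma$.*

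*Proof.* Choose $c>0$ with $\mathbb P(|n_1|>c)\le\gamma$, and put
$$L=\ln(2/\eta),\qquad b=6c(L+1)/\eta,\qquad\rho=\mathbb P(n_1>b),\qquad d=\lceil L/\rho\rceil.$$
For a positive integer $M$ let
$$H=\bigcup_{i\ge M}\Big[\frac{ib-c}M,\frac{ib+c}M\Big].$$
By convergence of Riemann sums, the Gaussian measure of $H$ tends to $2c\rho/b$ as $M\to\infty$. Fix $M$ such that it is at most $3c\rho/b$.

Accept an input if some component lies in $H$. This has probability at most $3cd\rho/b\le\eta/2$. Also, except with probability $(1-\rho)^d\le\eta/2$, some component satisfies $x_j>b$.

For such a component, let $g\ge b$ be the largest multiple of $b/M$ not exceeding $x_j$. Set $s_j=g/x_j$ and all other entries of $\mathbf s$ to zero. Then $1-s_j\le1/M$, so $y_j=g+(1-s_j)n_j$ lies in $H$ whenever $|n_j|\le c$. ∎

A continuous mask can thus write a value that the input does not contain. To benefit from Theorem 2 or Corollary 7, one has to round the mask to a set and evaluate the distortion of that set.

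## 5 Global explanations

In this section $\mathcal V$ is uniform on $\{0,1\}^d$. A *decision list* is a sequence of rules $(C_i,v_i)$, each consisting of a cube and an output value. It returns the value of the first cube containing the input. The last rule is the *default*, whose cube is the whole domain. The width of a list is the largest width of its cubes.

Lovett, Wu and Zhang [8] proved that a list of width $k$ is approximated within error $\eta$ by $(2+\frac1k\log\frac1\eta)^{O(k)}$ of its rules. For constant error they gave a lower bound of $\Omega(2^k/k)$. We determine the exponential order of the whole trade-off. For an integer $n\ge2k$ put
$$K=\frac{n^n}{k^k(n-k)^{n-k}},\qquad V=\sum_{i\le k}\binom ni.$$
The standard entropy estimates give $K/(n+1)\le V\le K\le2^n$.

**Theorem 9.** *Let $n\ge2k$.*

1. *In every decision list of width at most $k$, one can keep the default and at most $K$ other rules so that the output changes with probability at most $K2^{-n}$.*
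2. *There is a binary decision list of width $k$ on $n$ bits that differs with probability more than $V2^{-n}/4$ from every binary list with at most $V/(16n)$ rules, of any width.*

The two parts match up to factors polynomial in $n$, in both size and error. Pinsker's inequality gives $K2^{-n}\le\exp(-(n-2k)^2/(2n))$, so $4^{k+O(\sqrt k)}$ rules suffice for any fixed error. Taking $n=2k$ shows that error $\frac18$ can require more than $4^k/(64k)$ rules.

The disjointness used in the proof is the restriction argument of [8], in a form close to that of Rossman [15]. The improvement comes from using Lemma 4 in place of hypercontractivity. The counting argument adapts [8, Section 3].

*Proof.* **Upper bound:** Let $S_i$ be the fixed set of $C_i$, let $A_i=C_i\setminus\bigcup_{j<i}C_j$, and write $\alpha_i=\mathcal V(A_i)$. Let $T\subseteq[d]$ be $t$-random with $t=2k/n$.

The sets $A_i^T$ with $S_i\subseteq T$ are pairwise disjoint. Indeed, if $\mathbf z\in A_i^T\cap A_j^T$ with $i<j$, then $\mathbf z\in C_i$, and some $\mathbf x\in A_j$ agrees with $\mathbf z$ on $T\supseteq S_i$. This gives $\mathbf x\in C_i$, contrary to the definition of $A_j$.

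We take expectations and apply Lemma 4 with $p=\frac12$, so that $2^{-a}=1-k/n$. This yields
$$1\ge\sum_it^{|S_i|}\,2^{-(1-a)|S_i|}\,\alpha_i^a=\sum_i\Big(\frac k{n-k}\Big)^{|S_i|}\alpha_i^a\ge\Big(\frac k{n-k}\Big)^k\sum_i\alpha_i^a.$$
Equivalently, $\sum_i(2^n\alpha_i)^a\le K$.

Keep the default and the rules with $\alpha_i\ge2^{-n}$, of which there are at most $K$. The output can change only on the sets $A_i$ of deleted rules. These satisfy $2^n\alpha_i\le(2^n\alpha_i)^a$, so their total measure is at most $K2^{-n}$.

**Lower bound:** Consider the $V$ points of $\{0,1\}^n$ with at most $k$ ones. Every labelling of these points is realised by a list of width $k$. To see this, list the cubes $C(\mathbf 1,S)$ with $|S|\le k$ in order of decreasing $|S|$. Each of the $V$ points is then decided by the rule for its own support.

Lists with at most $s$ rules compute at most $(2\cdot3^n)^s<e^{2ns}$ binary functions. By Hoeffding's inequality, a uniformly random labelling differs from a given function on at most $V/4$ of the points with probability at most $e^{-V/8}$. For $s\le V/(16n)$, a union bound leaves a labelling that differs from all these functions on more than $V/4$ points. ∎

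Together with Theorem 1, this lets us assemble local explanations into a global model.

**Corollary 10.** *Let $\ell\ge k$, $n=k+\ell$ and $\delta=1-2^{-\ell}$. Suppose that the accepted inputs without a $\delta$-relevant set of size at most $k$ have measure at most $\eta$. Then there are at most $K$ such explanations whose disjunction differs from $\Phi$ with probability at most $\eta+16K2^{-n}$.*

*Proof.* By Theorem 1, the indicator of $F$ differs from $\Phi$ with probability at most $\eta+15V2^{-n}$. It is computed by the list of all explanation cubes, each with value 1, followed by the default 0. Apply Theorem 9 and use $V\le K$. ∎

For $\ell=k+\lceil k^{2/3}\rceil$, this gives $4^{k+o(k)}$ rules with error $\eta+o(1)$. On the other side of the threshold no such conclusion is possible. By Lemma 6 with $q=2$, every classifier on at least $2k$ bits is within distance $o(1)$ of one whose accepted inputs all have explanations of size at most $k$ and error $2^{-k+o(k)}$. That construction is symmetric in zeros and ones, so its rejected inputs have equally good explanations for rejection.

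Short exact explanations were known to force a simple global model [4]. Günther et al. [7] showed that imperfect anchors can be uninformative for rich model classes. For uniform bits, the passage from no global constraint to a simple global model takes place at error $2^{-k+o(k)}$.

## 6 Conclusion

We asked whether an input can contain a valid explanation for a decision that it does not receive. With independent features this is rare, in every dimension and for every classifier, when the rate is a constant factor below $\ln(1/\epsilon)$ and the distortion $\epsilon$ is small. A constant factor above this rate, it can happen for almost every input. For uniform bits the critical rate is $\log_2(1/\epsilon)$, and it also decides whether local explanations combine into a global rule set. These guarantees apply to sets of features and fail for continuous masks.

We have not determined the exact width of the transition. For bits, our bounds confine it to an interval of length $O(\sqrt k\log k)$ around $\log_2(1/\gamma)=k$. It also remains open which forms of weak dependence between features preserve soundness.
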